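# Minimax Rates in Functional Linear Regression with Errors-in-Variables: a Transition at $p=n^{1/4}$ for Bounded Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** The discretized functional linear model is considered with $n$ uniformly bounded, possibly rough curves, observed at $p$ points with i.i.d. errors. The slope lies in a Sobolev ball of order $m$, and the errors have unknown distributions with bounded fourth moments. For every fixed $\gamma\in(0,1/4)$, the minimax rate in probability of the squared prediction error on the design is shown to be $\log\log n/(p\log n)$ if $p\le n^{1/4-\gamma}$, and $1/p+n^{-(2m+1)/(2m+2)}$ if $p\ge n^{1/4+\gamma}$. The smoothing spline which ignores the measurement errors is rate optimal in the second range and not in the first. When the errors are known to be Gaussian, with unknown variances, the transition disappears and the rate is obtained for every $p$.

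**Key words** Functional Linear Model, Errors-in-Variables, Smoothing Splines, Minimax Lower Bound, Identifiability.

## 1 Introduction

Measurement errors in a covariate bias least squares, and the usual remedy is to subtract their variance from the Gram matrix. When the covariate is a curve, this variance generally has to be learned from the same data. We ask how much any correction can then achieve.

Our framework is that of Cardot, Crambes, Kneip and Sarda [1]. Let $t_j=(2j-1)/(2p)$, let $\langle f,g\rangle_p=p^{-1}\sum_jf(t_j)g(t_j)$, and let $\|\cdot\|_p$ be the associated norm. The observations are

$$Y_i=\langle\alpha,X_i\rangle_p+\epsilon_i,\qquad W_{ij}=X_i(t_j)+\delta_{ij},\qquad i\le n,\ j\le p. \tag{1}$$

The curves $X_i$ are fixed and unknown, and they are only assumed to be bounded. The error of an estimator is

$$\|\widehat\alpha-\alpha\|_\Gamma^2=\frac1n\sum_{i=1}^n\langle\widehat\alpha-\alpha,X_i\rangle_p^2 .$$

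In [1], a smoothing spline is "deregularized" by means of the variance estimator of [6]. Upper bounds are given for the corrected and the uncorrected spline. Comment (iv) of that paper leaves open whether they can be improved, and supports the advantage of the correction by simulations.

Crambes, Kneip and Sarda [2] later obtained optimal rates without measurement errors, and studied noisy Hölder curves on dense grids. Sphabmixay [13] attains the minimax rate when a common grid is dense enough. Yan and Yao [17] determine the minimax rate when each curve is sampled at its own random times, in which case the error variance can be eliminated by discarding diagonal terms. Related rates of Cai and Li, for trigonometric eigenfunctions, are described in [18]. Dang, Patil and Rinaldo [3] treat Gaussian designs, with the regression on the noisy covariate as the target. These results do not give the minimax rate in model (1) for bounded curves and an unknown error variance.

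We show that, for errors of unknown distribution with bounded fourth moments and any fixed $\gamma\in(0,1/4)$, this rate is

$$\frac{\log\log n}{p\log n}\quad\text{if }p\le n^{1/4-\gamma},\qquad\qquad \frac1p+n^{-\frac{2m+1}{2m+2}}\quad\text{if }p\ge n^{1/4+\gamma}.$$

Above the threshold, no method improves on the order of the uncorrected spline. Below it, the best possible gain is a factor $\log n/\log\log n$.

Some gain is to be expected from Reiersøl's theorem [12], by which a non-Gaussian covariate identifies the slope. The factor $\log\log n/\log n$ is also known in other problems with bounded signals: see Kotekal [11] for a Gaussian variance, and Gassiat, Le Corff and Lehéricy [7] for deconvolution with unknown noise. Our contribution is the rate for the regression problem, the threshold $n^{1/4}$, and the construction showing that boundedness stops being useful beyond it.

Section 2 deals with the splines of [1] for a given correction. The minimax results are stated in section 3 and discussed in section 4. Section 5 contains the proofs.

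## 2 Estimation of $\alpha$ with a given correction

We identify a function with the vector of its values on the grid. The $n\times p$ matrices of the $X_{ij}=X_i(t_j)$ and of the $W_{ij}$ are $\mathbf X$ and $\mathbf W$, and $\tau$ denotes transposition. Fix $m\ge1$ and let $p>m$. The penalty matrix of [1] is defined by

$$p^{-1}a^\tau\mathbf A_ma=\|\mathbf P_ma\|_p^2+\int_0^1s_a^{(m)}(t)^2dt .$$

Here $\mathbf P_m$ projects on the discretized polynomials of degree less than $m$, and $s_a$ is the natural spline of order $2m$ interpolating $a$. Among all interpolants, $s_a$ minimizes the integral.

The matrix $\mathbf A_m$ fixes constant vectors, and Taylor's formula gives $\mathbf A_m\succeq\mathbf I$. Its $j$-th smallest eigenvalue is at least $cj^{2m}$, with $c>0$ independent of $p$ (see [15] and [2, (2.7)]). In particular $\mathrm{Tr}\,\mathbf A_m^{-1}$ is bounded.

Given positive constants $R,K,\kappa$, our assumptions are the following.

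$(H.1)$ $\quad p^{-1}\alpha^\tau\mathbf A_m\alpha\le R^2$.

$(H.2)$ $\quad|X_{ij}|\le K$ for all $i,j$.

$(H.3)$ The $\delta_{ij}$ are i.i.d., the $\epsilon_i$ are i.i.d., and the two families are independent. All these variables are centered, with fourth moments at most $\kappa$.

A *model* consists of $\mathbf X$, $\alpha$ and the two error distributions, whose variances are denoted $\sigma_\delta^2$ and $\sigma_\epsilon^2$. Let $\mathcal P$ be the class of models satisfying $(H.1)$–$(H.3)$, and $\mathcal P^G$ the subclass with Gaussian errors.

We fix $\beta\in(0,1/2)$. Positive constants $c,C$ may depend on $m,R,K,\kappa,\beta$, and on $\gamma$ or $M$ where these appear, but not on $n$ or $p$. The same holds for $\asymp$ and for the words "$n$ large". We put

$$r_n=n^{-(2m+1)/(2m+2)},\qquad\omega(x)=\frac{\log\log x}{\log x}.$$

For $v\ge0$, let

$$\widehat\alpha(v)=\frac1n\Big(\frac1{np}\mathbf W^\tau\mathbf W+\rho\mathbf A_m-\frac vp\mathbf I\Big)^{-1}\mathbf W^\tau\mathbf Y .$$

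The uncorrected spline is $\widehat\alpha(0)$. The total least squares estimator (21) of [1] takes for $v$ an estimate of $\sigma_\delta^2$. The following bound combines the eigenvalue counting of [2] with a direct treatment of the noise.

**Proposition 1** *Let $\rho=C_1(r_n+(np)^{-1/2})$, with $C_1$ large enough. Under $(H.1)$–$(H.3)$, with probability at least $1-\beta/2$, simultaneously for all $v\in[0,\sigma_\delta^2]$,*

$$\|\widehat\alpha(v)-\alpha\|_\Gamma^2\le C\Big(r_n+\frac1{\sqrt{np}}+\frac{\sigma_\delta^2-v}p\Big).$$

The uncorrected spline therefore has error $O_P(r_n+1/p)$. No choice of the smoothing parameter removes the second term.

**Proposition 2** *If $n\to\infty$ and $p\le n^{1/2}$, there are models in $\mathcal P^G$ under which $\inf_{\rho>0}\|\widehat\alpha(0)-\alpha\|_\Gamma^2\ge c/p$ with probability tending to one.*

## 3 Minimax rates when the variance is unknown

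Since the bounds of [1] are in probability, we use the minimax quantile

$$\mathcal R_{n,p}=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{P\in\mathcal P}P\big(\|\widehat\alpha-\alpha\|_\Gamma^2>r\big)\le\beta\Big\}.$$

We define $\mathcal R^G_{n,p}$ in the same way from $\mathcal P^G$. By Markov's inequality, our lower bounds also apply to the expected error.

We begin with an estimator which improves on $1/p$. Fix $s_0\in(0,1]$ with $s_0(K+\kappa^{1/4})\le1/2$. Let $Z_i=(1,Y_i,W_{i1}/\sqrt p,\dots,W_{ip}/\sqrt p)^\tau$ and

$$\widehat T_j(s)=\frac1n\sum_{i=1}^ne^{\mathrm isW_{ij}}Z_iZ_i^\tau,\qquad T_j^P(s)=\mathbb E_P\widehat T_j(s).$$

With $\|\cdot\|_F$ the Frobenius norm, set

$$\|T\|_*^2=\frac1p\sum_{j=1}^p\Big(\|T_j(0)\|_F^2+\int_{-s_0}^{s_0}\|T_j(s)\|_F^2\,ds\Big).$$

As $\mathbb E\|Z_i\|^4\le C$, independence gives $\mathbb E_P\|\widehat T-T^P\|_*^2\le C/n$. We may therefore choose $C_2$ so that the true model satisfies

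$$\|\widehat T-T^P\|_*<C_2n^{-1/2} \tag{2}$$

with probability at least $1-\beta/2$.

Among the models of $\mathcal P$ satisfying (2), select one, $\widetilde P$, whose measurement error variance $\widetilde\sigma_\delta^2$ is within $1/n$ of the infimum. The estimator is its slope $\widetilde\alpha$. If no model satisfies (2), both estimates are set to zero. For measurability, take the first suitable model in a fixed sequence along which $(T^P,\sigma_\delta^2)$ is dense.

**Proposition 3** *Under $(H.1)$–$(H.3)$, if $n/p^4$ exceeds a large enough constant, then with probability at least $1-\beta/2$,*

$$\|\widetilde\alpha-\alpha\|_\Gamma^2\le C\,\omega(n/p^4)/p .$$

The next result shows that the exponent $4$ cannot be lowered, whatever the estimator.

**Proposition 4** *For every integer $M\ge1$ there is $c>0$ such that, for $n$ large, the conditions $n\le c\,p^{4-1/(M+1)}$ and $p\le1/r_n$ imply $\mathcal R_{n,p}\ge c/p$.*

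The proof starts from curves and errors made of independent signs, which can be exchanged without altering $W$. The regression of $Y$ on $W$ is then exactly linear, with half the true slope. However, the conditional variance of $Y$ fluctuates by $p^{-3/2}$, so this construction only works for $p\gg n^{1/3}$.

We hide the fluctuation by adding to each curve a bounded component orthogonal to $\alpha$, whose distribution depends on a latent parameter. The distribution is chosen so that the fluctuation looks, up to order $M$, like a change in that parameter.

For Gaussian errors, the logarithmic gain is available without any restriction on $p$.

**Theorem 1** *For $n$ large and all $p>m$,*

$$\mathcal R^G_{n,p}\asymp\frac{\log\log n}{p\log n}+r_n .$$

*The rate is attained by $\widehat\alpha(\widehat v)$, with $\rho$ as in proposition 1 and $\widehat v=(\widetilde\sigma_\delta^2-1/n)_+$, the model $\widetilde P$ being selected within $\mathcal P^G$.*

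Our main result concerns unknown error distributions.

**Theorem 2** *Let $\gamma\in(0,1/4)$. Over the class defined by $(H.1)$–$(H.3)$, for $n$ large,*

$$\mathcal R_{n,p}\asymp\begin{cases}\dfrac{\log\log n}{p\log n}&\text{if }m<p\le n^{1/4-\gamma},\\[3mm]\dfrac1p+r_n&\text{if }p\ge n^{1/4+\gamma}.\end{cases}$$

*The first rate is attained by $\widetilde\alpha$, and by no uncorrected spline. The second is attained by the uncorrected spline with $\rho$ as in proposition 1.*

## 4 Some comments

(i) Theorem 2 answers comment (iv) of [1] in the minimax sense. For $p\ge n^{1/4+\gamma}$, deregularization, presmoothing and every other treatment of the noise can improve the worst case only by a constant factor.

(ii) Comment (iii) of [1] states the bound $O_P(1/(n\rho)+\rho+\sigma_\delta^2/(np\rho^2))$. For $p\le n^{1/2}$ and $\rho=(np)^{-1/3}$, this is $O_P((np)^{-1/3})$. By theorem 1, no estimator satisfies it uniformly over $\mathcal P^G$ when $p\le n^{1/2-\gamma}$. Relation (32) of [1], on the estimation of $\sigma_\delta^2$, does not follow from boundedness of the curves. If $\sigma_\delta^2$ is known, proposition 1 gives the better bound $r_n+(np)^{-1/2}$.

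(iii) Our least favourable curves are rough at the scale of the grid, as are the high-frequency curves in the simulations of [1]. There is thus no conflict with the results of [2] for Hölder curves.

(iv) In [1] the $\delta_{ij}$ have a common variance but need not have a common distribution. Proposition 1 does not use the common distribution, so the second rate of theorem 2 holds in that larger class too. Proposition 3 does use it.

(v) In the window $p=n^{1/4+o(1)}$ we do not determine the rate, which lies between $c\,\omega(n)/p$ and $C/p$. The estimator $\widetilde\alpha$ uses $R,K,\kappa$, and we make no claim about its computational cost.

## 5 Proof of the results

Throughout, $\sigma\in(0,K]$ is fixed with $12\sigma^4\le\kappa$. Centered Gaussian errors of variance at most $2\sigma^2$ then satisfy $(H.3)$.

### 5.1 Proof of proposition 1

Put $A=\mathbf A_m$, $x=\mathbf X/\sqrt p$, $w=\mathbf W/\sqrt p$, $z=w-x$, $\theta=\alpha/\sqrt p$, $\lambda=\sigma_\delta^2/p$ and $\Gamma=x^\tau x/n$. Then $\theta^\tau A\theta\le R^2$, $\mathrm{Tr}\,\Gamma\le K^2$ and $\|\sqrt p\,u\|_\Gamma^2=u^\tau\Gamma u$. Define

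$$H=w^\tau w/n-\lambda\mathbf I+\rho A,\qquad L=\Gamma+\rho A,\qquad b=H\theta-w^\tau\mathbf Y/n .$$

A row $z_i$ of $z$ satisfies $\mathbb E(f^\tau z_i)^4\le3\kappa/p^2$ for every unit vector $f$. Minkowski's inequality in an eigenbasis of $A$ gives

$$\mathbb E(z_i^\tau A^{-1}z_i)^2\le3\kappa(\mathrm{Tr}A^{-1})^2/p^2. \tag{3}$$

Hence $\mathbb E\|A^{-1/2}(z^\tau z/n-\lambda\mathbf I)A^{-1/2}\|_F^2\le C/(np^2)$. Moreover,

$$\mathbb E\|A^{-1/2}z^\tau x/n\|_F^2=\lambda\,\mathrm{Tr}A^{-1}\,\mathrm{Tr}\,\Gamma/n\le C/(np).$$

For $C_1\ge1$ large, it follows that $\|A^{-1/2}(H-L)A^{-1/2}\|_F\le\rho/2$ with probability at least $1-\beta/4$. On this event, $H\succeq\Gamma+\rho A/2\succeq L/2$.

Let $u=z\theta-\epsilon$. Its coordinates are independent and centered, with bounded fourth moments, and $\mathbb Ez_iu_i=\lambda\theta$. We have

$$b=\rho A\theta+x^\tau u/n+(z^\tau u/n-\lambda\theta).$$

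Using $L^{-1}\preceq(\rho A)^{-1}$, (3) and the Cauchy–Schwarz inequality, we get

$$\mathbb E\,b^\tau L^{-1}b\le C\Big(\rho+\frac{\mathrm{Tr}(\Gamma L^{-1})}n+\frac1{np\rho}\Big).$$

The $j$-th largest eigenvalue of $\Gamma$ is at most $K^2/j$. By Weyl's inequality for products, the $(2j-1)$-th largest eigenvalue of $A^{-1/2}\Gamma A^{-1/2}$ is at most $Cj^{-2m-1}$. Therefore

$$\mathrm{Tr}(\Gamma L^{-1})\le\sum_j\min(1,Cj^{-2m-1}/\rho)\le C\rho^{-1/(2m+1)}\le Cnr_n .$$

Thus $b^\tau L^{-1}b\le C\rho$ with probability at least $1-\beta/4$.

Finally, let $d=(\sigma_\delta^2-v)/p\ge0$. Then $\theta-\widehat\alpha(v)/\sqrt p=(H+d\mathbf I)^{-1}(b+d\theta)$. On the two events above,

$$\|\widehat\alpha(v)-\alpha\|_\Gamma^2\le(b+d\theta)^\tau(H+d\mathbf I)^{-1}(b+d\theta)\le4b^\tau L^{-1}b+2dR^2 ,$$

which proves the proposition.

### 5.2 Proof of proposition 2

Take $X_{ij}=\sigma/\sqrt p$, $\alpha\equiv R$, and $\mathcal N(0,\sigma^2)$ errors. We keep the previous notation, and let $e$ be the unit vector with equal positive entries. The error of $\widehat\alpha(0)$ is $\lambda(a_\rho-R)^2$, where $a_\rho=e^\tau\widehat\alpha(0)/\sqrt p$.

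Put $y=we$ and $z_\perp=w(\mathbf I-ee^\tau)$. Since $Ae=e$, minimizing first over the component orthogonal to $e$ gives

$$a_\rho=\frac{y^\tau(\mathbf I-S_\rho)\mathbf Y}{y^\tau(\mathbf I-S_\rho)y+n\rho},\qquad S_\rho=B(B+n\rho\mathbf I)^{-1},\qquad B=z_\perp A^{-1}z_\perp^\tau .$$

We have $0\preceq S_\rho\preceq\Pi$, where $\Pi$ projects on the column space of $z_\perp$. This space is uniformly distributed, has dimension $p-1$, and is independent of $(y,\mathbf Y)$. Hence $\|\Pi y\|^2=O_P(1)$ and $\|\Pi\mathbf Y\|^2=O_P(p)$.

The terms containing $S_\rho$ are therefore $O_P(\sqrt p)=o_P(n\lambda)$, uniformly in $\rho$. Also $y^\tau\mathbf Y=n\lambda(R+o_P(1))$ and $y^\tau y=n\lambda(2+o_P(1))$. It follows that $\sup_\rho a_\rho\le R/2+o_P(1)$, which gives the result.

### 5.3 Proof of proposition 3

We first bound the size of an approximate Gaussian factor of a bounded variable. Extrapolation of characteristic functions is used in a similar way in [7]. We write $\varphi_U$ for the characteristic function of $U$, and $L^2$ for $L^2[-s_0,s_0]$.

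**Lemma 1** *Let $U,U'$ take values in $[-K,K]$, and let $0\le v\le\sqrt\kappa$. If $\|\varphi_U(s)e^{-vs^2/2}-\varphi_{U'}(s)\|_{L^2}\le1/x$ with $x$ large enough, then $v\le C\omega(x)$.*

*Proof.* Let $k$ be the largest even integer with $k^{2k}\le x$, so that $k\asymp1/\omega(x)$. Let $V$ be standard normal and independent of $U$. The function in the statement has Taylor coefficients $\mathrm i^j\Delta_j/j!$, where

$$\Delta_j=\mathbb E(U+\sqrt vV)^j-\mathbb E(U')^j .$$

On $[-s_0,s_0]$, its remainder after degree $4k-1$ is at most

$$\frac{\mathbb E(U+\sqrt vV)^{4k}+K^{4k}}{(4k)!}\le C^kk^{-2k}.$$

The Taylor polynomial thus has $L^2$ norm at most $C^kk^{-2k}$. By expansion in Legendre polynomials, the coefficients of a polynomial of degree less than $4k$ are at most $C^k$ times its $L^2$ norm. Hence $|\Delta_k|\le k!\,C^kk^{-2k}\le C^k$.

All nonzero terms in the binomial expansion of $\mathbb E(U+\sqrt vV)^k$ are positive, so $\Delta_k\ge v^{k/2}(k-1)!!-K^k$. Since $(k-1)!!\ge(k/(2e))^{k/2}$, we obtain $v\le C/k$. ∎

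Suppose that the true model $P$ satisfies (2). Then

$$\|T^P-T^{\widetilde P}\|_*\le2C_2n^{-1/2},\qquad v:=\sigma_\delta^2-\widetilde\sigma_\delta^2\ge-1/n. \tag{4}$$

The rest of the argument is deterministic, and applies to any two models satisfying (4). In either model, let $X$ be a uniformly chosen row of the design, and let $(Y,W)$ be the corresponding observation. Define

$$e=Y-\langle\alpha,W\rangle_p,\qquad\widetilde e=Y-\langle\widetilde\alpha,W\rangle_p .$$

These are linear forms in $Z$, with coefficient vectors of norm at most $(1+R^2)^{1/2}$. Under $P$,

$$e=\epsilon-\langle\alpha,\delta\rangle_p,\qquad\widetilde e=\langle\alpha-\widetilde\alpha,X\rangle_p+\epsilon-\langle\widetilde\alpha,\delta\rangle_p, \tag{5}$$

and the symmetric formulas hold under $\widetilde P$. Consequently,

$$\mathbb E_P\,\widetilde e(\widetilde e-e)-\mathbb E_{\widetilde P}\,\widetilde e(\widetilde e-e)=\|\widetilde\alpha-\alpha\|_\Gamma^2-\frac vp\langle\widetilde\alpha,\alpha-\widetilde\alpha\rangle_p .$$

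Put $a=\langle\alpha,\widetilde\alpha\rangle_p$, so that $|a|\le R^2$. By (4),

$$\|\widetilde\alpha-\alpha\|_\Gamma^2\le\frac{v_+\,a}p+Cn^{-1/2}. \tag{6}$$

Let $N=n/p^4$. Since $n^{-1/2}=N^{-1/2}p^{-2}$, the result follows from (6) if $v\le0$ or $a\le N^{-1/4}$. We now assume $v>0$ and $a>N^{-1/4}$, and use a quantitative form of the Darmois–Skitovich argument (see [10]).

For $|s|\le s_0$, the characteristic functions of $X_j$, $\delta_j$ and $W_j$ are within $1/2$ of $1$ in both models. Define

$$B_j(s)=\frac{\mathbb E[e\,\widetilde e\exp(\mathrm isW_j)]}{\varphi_{W_j}(s)}-\frac{\mathbb E[e\exp(\mathrm isW_j)]\;\mathbb E[\widetilde e\exp(\mathrm isW_j)]}{\varphi_{W_j}(s)^2}.$$

The numerators are bounded and the denominators are bounded away from zero, so

$$|B_j^P(s)-B_j^{\widetilde P}(s)|\le C\|T_j^P(s)-T_j^{\widetilde P}(s)\|_F .$$

The quantity $B_j(s)$ is the covariance of $e$ and $\widetilde e$ under the complex weight $\exp(\mathrm isW_j)/\varphi_{W_j}(s)$. This weight is a function of $X$ times a function of $\delta_j$. Hence the covariances between $X,\epsilon,\delta_1,\dots,\delta_p$ still vanish. The weighted variance of $\delta_j$ is $-\psi''(s)$, where $\psi=\log\varphi_\delta$. Since $e$ in (5) does not involve $X$,

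$$B_j^P(s)-B_j^P(0)=-p^{-2}\alpha_j\widetilde\alpha_j\big(\psi''(s)-\psi''(0)\big).$$

The same formula holds under $\widetilde P$, with its own function $\widetilde\psi$. Put $\Psi=\psi-\widetilde\psi$, subtract the two formulas and average over $j$. By (4),

$$a\,p^{-2}\|\Psi''-\Psi''(0)\|_{L^2}\le Cn^{-1/2}.$$

Now $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=-v$. Integrating twice gives

$$\sup_{|s|\le s_0}|\Psi(s)+vs^2/2|\le CN^{-1/4}.$$

The first entry of $T_j(s)$ is $\varphi_{W_j}(s)$. By (4), after division by $e^{\widetilde\psi}$, some index $j$ satisfies

$$\|\varphi_{X_j}e^{\Psi}-\varphi_{\widetilde X_j}\|_{L^2}\le Cn^{-1/2}. \tag{7}$$

Lemma 1 therefore applies with $x=cN^{1/4}$, and gives $v\le C\omega(N)$. Inserting this in (6) completes the proof.

### 5.4 Proof of proposition 4

We need two standard tools. The first underlies moment matching for Gaussian mixtures (see [16]).

**Lemma 2** *Let $\phi$ be the standard normal density. Let $\mu,\mu'$ be distributions under which $e^{x^2/2}$ is integrable, with moments $m_j,m_j'$. Then*

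$$\int\frac{(\mu*\phi-\mu'*\phi)^2}\phi=\sum_{j\ge1}\frac{(m_j-m_j')^2}{j!}.$$

*Proof.* In $L^2(\phi)$, the function $y\mapsto\phi(y-x)/\phi(y)$ has norm $e^{x^2/2}$ and Hermite expansion $\sum_jx^jHe_j(y)/j!$. Integrate in $x$ and apply Parseval's identity. ∎

By a *random model* we mean a model in which the design is drawn at random, independently of the errors.

**Lemma 3** *Consider two random models with values in $\mathcal P$, with slopes $\alpha\equiv R$ and $\alpha\equiv R/2$. Suppose that in each the rows are i.i.d. with $\mathbb EX_1X_1^\tau\succeq v\mathbf I$, where $p\le n$ and $nv/p\ge\log^2n$. If the two laws of the data are within $(1-2\beta)/2$ in total variation, then $\mathcal R_{n,p}\ge R^2v/(32p)$ for $n$ large. If the errors are Gaussian, the same bound holds for $\mathcal R^G_{n,p}$.*

*Proof.* We use the matrix Chernoff inequality [14, Theorem 1.1]. Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $B$, whose mean has smallest eigenvalue $\mu$. Its smallest eigenvalue is below $\mu/2$ with probability at most $pe^{-\mu/(8B)}$.

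Here $B=K^2p$ and $\mu\ge nv$. So, with probability tending to one, $\|u\|_\Gamma^2\ge v\|u\|_p^2/(2p)$ for all $u$.

Every estimate is at $\|\cdot\|_p$-distance at least $R/4$ from one of the two slopes. The two probabilities of an error at least $R^2v/(32p)$ thus have sum at least $1/2+\beta-o(1)>2\beta$. One of them exceeds $\beta$, and so does the corresponding probability for some fixed design. ∎

The next lemma controls the effect of revealing a sum. Its proof applies the Hoeffding decomposition [5] to a function of a sum, an idea used in [4].

**Lemma 4** *Let $V_1,\dots,V_d$ be independent, each supported on two or three consecutive integers, with masses at least $c_0$. Let $g_j=g_j(V_j)$ be centered and bounded by $C_0$. Then, with $C$ depending only on $c_0$ and $C_0$,*

$$\Big\|\mathbb E\Big[\sum_jg_j\,\Big|\,\sum_jV_j\Big]\Big\|_2\le C\Big(1+d^{-1/2}\Big|\sum_j\mathrm{Cov}(g_j,V_j)\Big|\Big).$$

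*Proof.* Let $F$ be a function of $\sum_jV_j$ with $\mathbb EF^2=1$. Put $f_j=\mathbb E[F|V_j]-\mathbb EF$ and, for $j\ne k$,

$$f_{jk}=\mathbb E[F|V_j,V_k]-f_j-f_k-\mathbb EF .$$

Write also $f_{jj}=f_j$. Orthogonality gives $\sum_{j,k}\|f_{jk}\|_2^2\le2$. The lower bound on the masses gives $\|f_{jk}\|_\infty\le C\|f_{jk}\|_2$.

For $j\ne k$, we have $\mathbb E[F|V_j=x,V_k=y]=H(x+y)$, for a function $H$ on at most five consecutive integers. Every second difference of $H$ is a mixed difference of $f_{jk}$. Hence any two first differences of $H$ are within $C\|f_{jk}\|_2$ of each other. The first differences of $f_j$ and of $f_k$ are averages of those of $H$.

Let $b_k$ be the leftmost first difference of $f_k$. We have shown that every first difference of $f_j$ is within $C\|f_{jk}\|_2$ of $b_k$, and this is also clear for $k=j$. It is therefore within

$$\eta_j=Cd^{-1}\sum_k\|f_{jk}\|_2$$

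of $\bar b=d^{-1}\sum_kb_k$. By the Cauchy–Schwarz inequality, $\sum_j\eta_j\le C$ and $|\bar b|\le Cd^{-1/2}$.

The function $f_j(x)-\bar bx$ has oscillation at most $2\eta_j$, and $g_j$ is centered. Thus

$$\mathbb E\Big[F\sum_jg_j\Big]=\sum_j\mathbb E[f_jg_j]\le|\bar b|\,\Big|\sum_j\mathrm{Cov}(g_j,V_j)\Big|+C\sum_j\eta_j .$$

Taking the supremum over $F$ proves the lemma. ∎

**The hidden component.** For $|\xi|\le1/2$, let $(b_1,\dots,b_{2M})\in\{-1,1\}^{2M}$ have density

$$1+\sum_{r=1}^M\frac{\xi^r}{r!}\,b_1b_2\cdots b_{2r}$$

with respect to the uniform distribution. This density is at least $2-\sqrt e>1/3$.

Let $\pi_\xi$ be the law of $b_1+\dots+b_{2M}$. It is symmetric, and gives mass at least $4^{-M}/3$ to each even integer in $[-2M,2M]$. Its score $\ell_\xi=\partial_\xi\log\pi_\xi$ is therefore even and uniformly bounded. Its characteristic function is

$$\widehat\pi_\xi(s)=\sum_{r=0}^M\frac{\xi^r}{r!}(-\sin^2s)^r(\cos^2s)^{M-r}. \tag{8}$$

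Put $a=\frac12p^{-1/(2M+2)}$. Draw $\xi$ from the density $q(\xi)=a^{-1}\cos^2(\pi\xi/(2a))$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Given $\xi$, let $\nu_1,\dots,\nu_p$ be i.i.d. with law $\pi_\xi$. Let $\zeta_j,\zeta_j'$, $j\le p$, be independent uniform signs, independent of $(\xi,\nu)$. Set

$$U_j=\zeta_j+\zeta_j',\qquad O_j=U_j+\nu_j,\qquad\Sigma=\sum_jU_j,\qquad Q=\sum_j\zeta_j\zeta_j' .$$

The variable $Q$ is a function of $U$ and has variance $p$. The next lemma shows that little of it can be recovered from $(O,\Sigma)$.

**Lemma 5** $\quad\|\mathbb E[Q\mid O,\Sigma]\|_2^2\le Cp^{1/(M+1)}$.

*Proof.* Write $Q=L+G$, where

$$L=\sum_j\ell_\xi(\nu_j),\qquad G=\sum_jg_j,\qquad g_j=\zeta_j\zeta_j'-\ell_\xi(\nu_j).$$

The joint density $q(\xi)\prod_j\pi_\xi(\nu_j)$ vanishes at $\xi=\pm a$. Integrating its derivative in $\xi$, as for the van Trees inequality [8], gives $\mathbb E[L+q'(\xi)/q(\xi)\mid U,\nu]=0$. Hence

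$$\|\mathbb E[L\mid O,\Sigma]\|_2\le\pi/a. \tag{9}$$

Next, by (8), the following expression telescopes:

$$\mathbb E[g_je^{\mathrm isO_j}\mid\xi]=-\sin^2s\;\widehat\pi_\xi(s)-\cos^2s\;\partial_\xi\widehat\pi_\xi(s)=\frac{\xi^M}{M!}(-\sin^2s)^{M+1}.$$

Given $\xi$, each possible value of $O_j$ has probability at least $c$. Fourier inversion thus gives $|\mathbb E[g_j\mid O_j,\xi]|\le Ca^M$. Given $\xi$, these variables are independent, and the case $s=0$ shows that they are centered. Therefore

$$\|\mathbb E[G\mid O,\xi]\|_2\le C\sqrt p\,a^M. \tag{10}$$

It remains to account for $\Sigma$. Condition on $(O,\xi)$. The variables $V_j=U_j/2$ are then independent. Each is supported on an interval of $\{-1,0,1\}$, with masses at least $c$. Moreover,

$$g_j=U_j^2/2-1-\ell_\xi(O_j-U_j)$$

is a bounded function of $V_j$.

Let $J$ be the set of indices for which $V_j$ is not degenerate, and put $c_j=\mathrm{Cov}(g_j,V_j\mid O,\xi)$. Let $D=\mathbb E[G\mid O,\xi,\Sigma]-\mathbb E[G\mid O,\xi]$. If $J$ is empty, then $D=0$. Otherwise lemma 4 gives

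$$\mathbb E[D^2\mid O,\xi]\le C\Big(1+|J|^{-1}\Big(\sum_{j\in J}c_j\Big)^2\Big).$$

Given $\xi$, the map $(U_j,\nu_j)\mapsto(-U_j,-\nu_j)$ preserves both the distribution and $g_j$. So $c_j$ is a bounded odd function of $O_j$, and $J$ depends only on $|O_1|,\dots,|O_p|$. Given these absolute values and $\xi$, the signs of the nonzero $O_j$ are independent and uniform. The conditional mean of $(\sum_Jc_j)^2$ is then $\sum_Jc_j^2\le C|J|$, and we obtain $\|D\|_2\le C$.

Conditional expectation contracts the norm. With (9) and (10), this yields

$$\|\mathbb E[Q\mid O,\Sigma]\|_2\le C(a^{-1}+\sqrt p\,a^M+1)\le Cp^{1/(2M+2)}.\qquad∎$$

**The two models.** Let $h=\min\{K/(4M+2),\sigma,\sigma/(2R)\}$ and $\eta=R^2h^2/(2p)$. A bar denotes the average over $j$. Each row is built from its own independent copy of $(\xi,\nu,\zeta,\zeta')$, as follows.

| | $X_j$ | $\delta_j$ | $\alpha$ | $\epsilon$ |
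|---|---|---|---|---|
| Model 1 | $h(\zeta_j+\nu_j-\bar\nu)$ | $h\zeta_j'$ | $R$ | $\mathcal N(0,\sigma^2)$ |
| Model 0 | $h(\zeta_j+\zeta_j'+\nu_j-\bar\nu)$ | $0$ | $R/2$ | $\mathcal N(0,\sigma^2+\eta)$ |

Both are random models with values in $\mathcal P$, and in both $\mathbb EXX^\tau\succeq h^2\mathbf I$. In both, $W_j=h(O_j-\bar\nu)$. Thus $W$ has the same law in the two models, and it is a function of $(O,\Sigma)$.

In model 0, the variable $Y-R\overline W/2$ is $\mathcal N(0,\sigma^2+\eta)$ and independent of $W$. In model 1 it equals $S+\epsilon$, where

$$S=\frac{Rh}{2p}\sum_j(\zeta_j-\zeta_j').$$

Given $(U,\nu)$, the variable $S$ is $Rh/p$ times a sum of $(p-Q)/2$ independent signs. Given $W$, its odd moments therefore vanish, and its even moments satisfy

$$\mathbb E[S^2\mid W]=\eta-\frac{R^2h^2}{2p^2}\mathbb E[Q\mid W],\qquad0\le\mathbb E[S^j\mid W]\le(j-1)!!\,(2\eta)^{j/2}.$$

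Apply lemma 2 to the conditional law of $S/\sigma$ and to $\mathcal N(0,\eta/\sigma^2)$. We have $((j-1)!!)^2\le j!$ and $2\eta/\sigma^2\le1/(4p)$, and the density of $\mathcal N(0,1+\eta/\sigma^2)$ is at least $\phi/\sqrt2$. By lemma 5, the $\chi^2$ divergence between the two laws of $(Y,W)$ is at most

$$Cp^{-4}\|\mathbb E[Q\mid W]\|_2^2+C\sum_{j\ge4}(2\eta/\sigma^2)^j\le Cp^{-4+1/(M+1)}.$$

The Kullback–Leibler divergence for $n$ rows is at most $n$ times this quantity. For $c$ small enough, Pinsker's inequality and lemma 3 give $\mathcal R_{n,p}\ge R^2h^2/(32p)$, which proves proposition 4.

The value $\sigma_\delta=0$ in model 0 is inessential. Adding independent $\mathcal N(0,\sigma^2)$ variables to the $\delta_{ij}$ of both models preserves $(H.3)$ and cannot increase the total variation distance.

### 5.5 Proof of theorem 1

**Upper bound.** If $P$ and $\widetilde P$ both have Gaussian errors, then $\Psi(s)=-vs^2/2$ exactly. Relation (7) uses only (4), so it holds for every $p$. On the event (2), lemma 1 then gives $-1/n\le v\le C\omega(n)$, and hence $0\le\sigma_\delta^2-\widehat v\le C\omega(n)$. Proposition 1 gives the result, because for $n$ large

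$$(np)^{-1/2}\le\frac{\omega(n)}p+\frac1{n\omega(n)}\le\frac{\omega(n)}p+r_n .$$

**The lower bound $\omega(n)/p$.** We may assume $p\le1/r_n$, since otherwise $r_n$ dominates. The argument uses moment matching, as in [11] and [16]. Put $k=\lceil3/\omega(n)\rceil$ and $v=K^2/(8k)$. Consider two designs with i.i.d. entries, together with Gaussian errors:

| | $X_{ij}$ | $\sigma_\delta^2$ | $\alpha$ | $\sigma_\epsilon^2$ |
|---|---|---|---|---|
| Model 1 | $\mathcal N(0,v)$ | $\sigma^2+v$ | $R$ | $\sigma^2$ |
| Model 0 | $\mathcal N(0,2v)$ | $\sigma^2$ | $R/2$ | $\sigma^2+R^2v/(2p)$ |

In both, $(Y,W)$ is centered Gaussian, with

$$\mathrm{Cov}(W)=(\sigma^2+2v)\mathbf I,\qquad\mathrm{Cov}(Y,W_j)=Rv/p,\qquad\mathrm{Var}(Y)=\sigma^2+R^2v/p .$$

The data thus have the same law.

We now make the designs bounded. The $k$-point Gauss–Hermite distribution is symmetric and supported in $[-2\sqrt k,2\sqrt k]$. It has the moments of $\mathcal N(0,1)$ up to order $2k-1$. By the remainder formula for Gaussian quadrature, its other even moments do not exceed the Gaussian ones (see [9]).

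Replace the entries $X_{ij}$, one at a time, by variables with this distribution, scaled to the same variance. The resulting designs satisfy $(H.2)$, since $2\sqrt{2kv}=K$.

At one replacement, condition on all variables other than $X_{ij},\delta_{ij},\epsilon_i$. The data are then a function of $(X_{ij}+\delta_{ij},\ \alpha_jX_{ij}/p+\epsilon_i)$. After rescaling and rotation, this pair is $(\lambda X_{ij}+V_1,V_2)$, with $V_1,V_2$ independent standard normal and $\lambda\le C$. By lemma 2 and the Cauchy–Schwarz inequality, the law of the data moves in total variation by at most

$$\Big(\sum_{j\ge2k}(2\lambda^2v)^j\Big)^{1/2}\le(Cv)^k=n^{-3+o(1)}.$$

There are $2np\le2n^2$ replacements, so the distance between the two final laws tends to zero. Lemma 3 gives $\mathcal R^G_{n,p}\ge c\,\omega(n)/p$.

**The lower bound $r_n$.** This is a standard hypercube argument, included because the design must satisfy $(H.2)$. We may assume $p\ge n^{1/2}$, since otherwise $\omega(n)/p$ dominates. Let $k$ be the power of two with $k\le n^{1/(2m+2)}<2k$. Take $k$ disjoint blocks $B_l$ of $d=\lfloor p/k\rfloor$ consecutive grid points.

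Let $f_l$ be the function $x^m(1-x)^m\mathbf 1_{[0,1]}(x)$, transported to the interval of length $d/p$ centered on $B_l$. For $c_1$ small, all the slopes

$$\alpha=c_1k^{-m}\sum_l\vartheta_lf_l,\qquad\vartheta\in\{-1,1\}^k,$$

satisfy $(H.1)$. Put $\mu_l(u)=p^{-1}\sum_{j\in B_l}u_j$. Then $\mu_l(\alpha)=\vartheta_l\mu$, with $\mu\asymp c_1n^{-1/2}$.

Let the first $n'=k\lfloor n/k\rfloor$ curves be constant on each block, with values running cyclically through $K$ times the rows of a Hadamard matrix of order $k$. All other entries of the design are zero, and the errors are $\mathcal N(0,\sigma^2)$. Then

$$\|u\|_\Gamma^2\ge\frac{K^2}2\sum_l\mu_l(u)^2 .$$

The law of $\mathbf W$ does not depend on $\vartheta$. A sufficient statistic consists of $k$ independent variables with laws $\mathcal N(\vartheta_l\mu,\sigma^2/(K^2n'))$.

Draw $\vartheta$ uniformly, and put $b=(1-2\beta)/8$. For $c_1$ small, every estimate of a given sign is wrong with probability at least $\beta+2b$, a number less than $1/2$. The proportion of wrong signs then exceeds $b$ with probability at least $\beta+b$. Applying this to the signs of the $\mu_l(\widehat\alpha)$ gives

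$$\mathcal R^G_{n,p}\ge K^2bk\mu^2/2\ge cr_n .$$

### 5.6 Proof of theorem 2

Since $\mathcal P^G\subset\mathcal P$, theorem 1 gives $\mathcal R_{n,p}\ge c(\omega(n)/p+r_n)$ for every $p$.

If $p\le n^{1/4-\gamma}$, then $n/p^4\ge n^{4\gamma}$, and proposition 3 gives the upper bound $C\omega(n)/p$. By proposition 2, no uncorrected spline attains it.

If $p\ge n^{1/4+\gamma}$, proposition 1 with $v=0$ gives the upper bound $C(1/p+r_n)$. For $p>1/r_n$, this matches the lower bound $cr_n$. For $p\le1/r_n$, choose $M$ such that

$$\Big(4-\frac1{M+1}\Big)\Big(\frac14+\gamma\Big)>1 .$$

Proposition 4 then gives $\mathcal R_{n,p}\ge c/p$ for $n$ large, which completes the proof.

## References

[1] Cardot, H., Crambes, C., Kneip, A. and Sarda, P. (2007). Smoothing splines estimators in functional linear regression with errors-in-variables. *Computational Statistics and Data Analysis*, **51**, 4832-4848. Numbering refers to the version of July 11, 2006.

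[2] Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *The Annals of Statistics*, **37**, 35-72.

[3] Dang, H., Patil, P. and Rinaldo, A. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

[4] Dembo, A., Kagan, A. and Shepp, L.A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli*, **7**, 343-350.

[5] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics*, **9**, 586-596.

[6] Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika*, **73**, 625-633.

[7] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, **50**, 303-323.

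[8] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, **1**, 59-79.

[9] Golub, G.H. and Meurant, G. (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

[10] Kagan, A.M., Linnik, Y.V. and Rao, C.R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley, New York.

[11] Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *Advances in Neural Information Processing Systems*, **37**.

[12] Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375-389.

[13] Sphabmixay, S. (2026). Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671.

[14] Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389-434.

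[15] Utreras, F. (1983). Natural spline functions, their associated eigenvalue problem. *Numerische Mathematik*, **42**, 107-117.

[16] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, **48**, 1981-2007.

[17] Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

[18] Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
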